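# A short proof of Hall's loglikelihood expansion for histogram density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of Hall's (1990) expansion of the estimated loglikelihood of a histogram, for positive, continuously differentiable densities whose derivatives have power-law tails. This expansion underlies his analysis of Akaike's information criterion (*AIC*). One exponential moment bound for a Poisson variable controls both the centre and the fluctuations of the variance term, and all bins are treated alike. The expansion is obtained under Hall's hypotheses, uniformly over any nonrandom set of polynomially many bin widths between $n^{-1+\delta}$ and $n^{-\delta}$. The same argument yields his expansions of the number of nonempty bins and, under his conditions for densities on $[0,1]$, of Kullback-Leibler loss, cross-validation and *AIC*.

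## 1. Introduction

When *AIC* is used to choose the bin width of a histogram, as in Taylor [11], one needs to know how the estimated loglikelihood behaves at all candidate widths simultaneously. Hall [7] answered this question. His principal result, Theorem 4.1 of [7], concerns densities with power-law tails. In that case there are infinitely many bins, and bins with large, moderate and small expected counts are all present.

The loglikelihood has a bias term and a variance term, and the difficulty lies in the latter. Hall cuts it into six pieces, using two truncation parameters which are removed at the end. The central pieces require a Taylor expansion and bounds on moments of all orders for quadratic and cubic functions of the counts. The intermediate pieces require multinomial covariances and a Poisson approximation, and the outer pieces a further estimate. Much of the algebra is omitted in [7]. We know of no other published proof.

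The proof given here rests on two observations.

*(i) No multinomial moment needs to be calculated, not even a mean.* An event is at most $en^{1/2}$ times as likely for the bin counts as for independent Poisson counts. An exponential inequality absorbs this factor, along with the number of candidate widths. We may therefore centre the variance term directly at its Poisson mean.

*(ii) One bound serves for every bin.* After a linear correction which sums to zero, a Poisson bin with mean $\lambda$ contributes a nonnegative amount $\xi$, and
$$E(e^{a\xi})-1\le 3\min(1,\lambda)^{1-2a},\qquad 0<a<\tfrac12 .$$
For small $a$ this is summable over the bins, which gives the exponential inequality. The same bound lets us evaluate the Poisson mean by dominated convergence.

The ingredients have the following history. The split into bias and variance, and the second-order expansion of the bias, are Hall's. Conditioning Poisson variables on their sum is a classical way to study multinomial sums; see Morris [10]. The factor $en^{1/2}$ is in Mitzenmacher and Upfal [9, Chap. 5]. The closest arguments to ours concern finitely many cells. Canonne, Sun and Suresh [5] combine this Poisson comparison with a linear correction to study the Kullback-Leibler loss of the Laplace estimator. Agrawal [1], improving on Bhatt and Pensia [2], proves concentration of empirical relative entropy by negative association. He uses the same nonnegative summands as we do, and the binomial form of the tail bound (4.3) below. These results are centred at the multinomial mean and their bounds grow with the number of cells, so they do not apply as they stand to Hall's problem. The factor $\min(1,\lambda)^{1-2a}$ is what removes that obstacle. Poisson methods for counting occupied cells, with infinitely many fixed cell probabilities, appear in Karlin [8] and Gnedin, Hansen and Pitman [6]. For a different, nonasymptotic approach to penalized likelihood on $[0,1]$, see Birgé and Rozenholc [3].

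Section 2 states the main theorem, and Sect. 3 the by-products for bounded distributions. Section 4 contains all proofs. They use no result from [7].

## 2. Unbounded distributions: loglikelihood and Akaike's information criterion

Let $X_1,\dots,X_n$ be independent with density $f$. Given $h>0$, write $N_i$ for the number of observations in $\mathscr B_i\equiv((i-1)h,ih]$, and put $\lambda_i\equiv E(N_i)$. The histogram and its mean are
$$\hat f(x)\equiv N_i/(nh),\qquad \mu(x)\equiv\lambda_i/(nh),\qquad x\in\mathscr B_i .$$
The estimated and true loglikelihoods are
$$\hat L\equiv n^{-1}\sum_{j=1}^n\log\hat f(X_j),\qquad \ell_n\equiv n^{-1}\sum_{j=1}^n\log f(X_j).$$

We adopt Hall's condition on the density:
$$\begin{gathered}f\text{ is positive and continuously differentiable on }(-\infty,\infty),\text{ and}\\ f'(x)\sim-c_1\alpha_1x^{-\alpha_1-1},\qquad \tfrac{d}{dx}\{f(-x)\}\sim-c_2\alpha_2x^{-\alpha_2-1}\\ \text{as }x\to+\infty,\text{ where }c_1,c_2>0\text{ and }\alpha_1,\alpha_2>1.\end{gathered}\tag{2.1}$$
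Integration gives $f(x)\sim c_1x^{-\alpha_1}$ and $f(-x)\sim c_2x^{-\alpha_2}$. Let $M_\lambda$ be Poisson with mean $\lambda$, take $0\log0=0$, and define
$$g(\lambda)\equiv E\{M_\lambda\log(M_\lambda/\lambda)\},\qquad D_k\equiv\int_0^\infty g(c_kx^{-\alpha_k})\,dx,\qquad b\equiv\frac1{24}\int (f')^2f^{-1}.$$
These are the constants $D_k$ and $b$ of [7]. The proof will show that they are finite.

Fix $0<\delta<\frac12$. Let $\mathscr H_n$ be any nonrandom subset of $[n^{-1+\delta},n^{-\delta}]$ with $O(n^\kappa)$ elements, for some $\kappa>0$. We say that $R=o_p(q)$ uniformly in $h\in\mathscr H_n$ if $\max_{h\in\mathscr H_n}|R|/q\to0$ in probability, and interpret $O_p$ analogously.

**Theorem 2.1.** *Under condition* (2.1),
$$\hat L=\ell_n+\sum_{k=1}^2D_k(nh)^{-1+1/\alpha_k}-bh^2+o_p\Big\{\sum_{k=1}^2(nh)^{-1+1/\alpha_k}+h^2\Big\}$$
*uniformly in* $h\in\mathscr H_n$.

Theorem 4.1 of [7] is the case where $\mathscr H_n$ consists of the reciprocals of the integers in $[n^\delta,n^{1-\delta}]$. Hall remarks that general $\mathscr H_n$ can be handled by lengthy calculations of high-order multinomial moments. Here the extension needs no extra work.

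The number $J_1$ of nonempty bins, which is one choice of penalty in *AIC*, has a similar expansion [7, Theorem 4.2].

**Theorem 2.2.** *Under condition* (2.1),
$$n^{-1}J_1=\{1+o_p(1)\}\sum_{k=1}^2c_k^{1/\alpha_k}\,\Gamma(1-\alpha_k^{-1})\,(nh)^{-1+1/\alpha_k}$$
*uniformly in* $h\in\mathscr H_n$.

Subtracting the first expansion from the second gives Hall's formula for the criterion $n^{-1}J_1-\hat L$.

## 3. Bounded distributions: loss, cross-validation and Akaike's information criterion

Now suppose $f$ vanishes outside $[0,1]$, take $h=1/m$ with $m$ an integer, and retain only the bins $\mathscr B_1,\dots,\mathscr B_m$. We use two conditions, of which the second implies the first:
$$f\text{ is bounded away from zero on each compact subset of }(0,1);\tag{3.1}$$
$$C^{-1}\le \frac{f(x)}{x^{\alpha_1}(1-x)^{\alpha_2}}\le C\ \text{ on }(0,1),\text{ for some }C\ge1\text{ and }\alpha_1,\alpha_2\ge0.\tag{3.2}$$
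They follow from conditions (2.8) and (2.6) of [7], respectively.

Kullback-Leibler loss is $\int f\log(f/\hat f)=B+V$, where
$$B\equiv\int f\log(f/\mu),\qquad V\equiv\int f\log(\mu/\hat f).$$
Let $J$ be either $J_1$ or the number of bins from the first nonempty one to the last. The two selection criteria are
$$AIC\equiv n^{-1}J-n^{-1}\sum_iN_i\log N_i-\log m,\qquad CV\equiv-n^{-1}\sum_iN_i\log(N_i-1)-\log m .$$

**Theorem 3.1.** *The following hold uniformly in those integers* $m\in[n^\delta,n^{1-\delta}]$ *which satisfy the stated restriction on the counts, if any. Under* (3.1),
$$V=\tfrac12mn^{-1}+o_p(mn^{-1})\qquad\text{when }\min_iN_i\ge1 .$$
*Under* (3.2),
$$AIC+\log n+\ell_n=B+\tfrac12mn^{-1}+o_p(B+mn^{-1}),$$
$$CV+\log(n-1)+\ell_n=B+\tfrac12mn^{-1}+o_p(B+mn^{-1})\qquad\text{when }\min_iN_i\ge2 .$$

This contains Theorems 2.2, 2.3 and 3.1 of [7]. The deterministic rates for $B$ in Theorem 2.1 of [7] are neither used nor reproved here.

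## 4. Proofs

Constants $C$ do not depend on $n$ or $h$, and all order symbols are uniform in $h\in\mathscr H_n$. To prove that a deterministic limit is uniform, it suffices to verify it along an arbitrary sequence $h=h_n$ with $h\to0$ and $nh\to\infty$. We shall use the nonnegative functions
$$\phi(r,\lambda)\equiv r\log(r/\lambda)-r+\lambda,\qquad \psi(x)\equiv e^x-1-x .$$

The first lemma is the usual Bernstein argument (see [4, Chap. 2]), followed by the Poisson comparison of [9].

**Lemma 4.1.** *Let* $v=v(n,h)\ge n^\delta$ *be nonrandom. The variables* $\xi_i$ *and the function* $w$ *below may depend on* $n$ *and* $h$.

(a) *If finitely or countably many independent variables* $\xi_i$ *satisfy* $\sum E|\xi_i|<\infty$ *and* $\sum E\psi(|\xi_i|)\le v$, *then*
$$\sum_i\xi_i=\sum_i E(\xi_i)+O_p(n^{-\delta/3}v).$$

(b) *If* $w\ge0$ *and* $\sum_i[E\exp\{w(M_{\lambda_i},\lambda_i)\}-1]\le v$, *then*
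$$\sum_iw(N_i,\lambda_i)=\sum_iE\{w(M_{\lambda_i},\lambda_i)\}+O_p(n^{-\delta/3}v).$$

*Proof.* (a) Put $t\equiv n^{-\delta/3}\le 1$. The power series of $\psi$ shows that $\psi(\pm tx)\le t^2\psi(|x|)$, so
$$E(e^{\pm t\xi_i})\le\exp\{\pm tE(\xi_i)+t^2E\psi(|\xi_i|)\}.$$
By independence, and Fatou's lemma if the sum is infinite, $E\exp\{\pm t\sum(\xi_i-E\xi_i)\}\le e^{t^2v}$. Markov's inequality gives
$$P\Big\{\Big|\sum_i(\xi_i-E\xi_i)\Big|>2tv\Big\}\le2e^{-t^2v}\le2\exp(-n^{\delta/3}).\tag{4.1}$$
The sum of these bounds over $h\in\mathscr H_n$ tends to zero.

(b) Let $N_i'$ be independent Poisson variables with means $\lambda_i$. The variables $\xi_i\equiv w(N_i',\lambda_i)$ meet the conditions of (a), since $\xi_i+\psi(\xi_i)=e^{\xi_i}-1$, and so they satisfy (4.1). Conditional on $\sum N_i'=n$, the sequence $(N_i')$ has the distribution of $(N_i)$. The conditioning event has probability $e^{-n}n^n/n!\ge(en^{1/2})^{-1}$. Hence
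$$P\Big\{\Big|\sum_iw(N_i,\lambda_i)-\sum_iE(\xi_i)\Big|>2tv\Big\}\le2en^{1/2}\exp(-n^{\delta/3}),$$
and again we may sum over $\mathscr H_n$. □

**Lemma 4.2.** *Let* $\lambda>0$ *and* $\xi\equiv\phi(M_\lambda,\lambda)$. *Then* $E(e^{\xi/2})\le3$, *and for* $0<a<\frac12$,
$$0\le a\,g(\lambda)\le E(e^{a\xi})-1\le3\min(1,\lambda)^{1-2a}.\tag{4.2}$$

*Proof.* Write $M=M_\lambda$. For $r>0$ we have $E\{(r/\lambda)^{M-r}\}=e^{-\phi(r,\lambda)}$. By Markov's inequality, $e^{-\phi(r,\lambda)}$ bounds $P(M\ge r)$ if $r\ge\lambda$, and bounds $P(M\le r)$ if $r\le\lambda$. The latter bound also holds at $r=0$, with equality. Given $u>0$, apply these bounds to the nearest integer $r\ge0$ on each side of $\lambda$ for which $\phi(r,\lambda)>u$, where one exists. This gives
$$P(\xi>u)\le2e^{-u},\tag{4.3}$$
whence $E(e^{\xi/2})=1+\frac12\int_0^\infty e^{u/2}P(\xi>u)\,du\le3$.

Next separate the event $M=0$, on which $\xi=\lambda$, and apply Hölder's inequality on its complement:
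$$E(e^{a\xi})\le e^{-(1-a)\lambda}+\{E(e^{\xi/2})\}^{2a}P(M\ge1)^{1-2a}\le1+3\min(1,\lambda)^{1-2a}.$$
The other two inequalities in (4.2) hold because $g(\lambda)=E(\xi)$ and $0\le a\xi\le e^{a\xi}-1$. □

*Proof of Theorem 2.1.* Put $Y\equiv\log(\mu/f)$. Since $\sum N_i=\sum\lambda_i=n$,
$$n(\hat L-\ell_n)=T+U,\qquad\text{where}\quad T\equiv\sum_i\phi(N_i,\lambda_i),\quad U\equiv\sum_{j=1}^nY(X_j).\tag{4.4}$$
Since $\int fe^Y=\int\mu=1$,
$$B\equiv-E\{Y(X_1)\}=\int f\,\psi(Y).\tag{4.5}$$
Define $K_k\equiv h^{-1}(nh)^{1/\alpha_k}$ and $K\equiv K_1+K_2$, and note that $K\ge h^{-1}\ge n^\delta$.

*Step (i): the bias term $U$.* By (2.1), $\rho\equiv f'/f$ is continuous and tends to zero at $\pm\infty$. It is therefore bounded and uniformly continuous, and $b=\frac1{24}\int f\rho^2<\infty$. Uniformly in $x$ and $y$ lying in a common bin,
$$f(y)/f(x)=\exp\Big(\int_x^y\rho\Big)=1+\rho(x)(y-x)+o(h).$$
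Average over $y$ and take logarithms. With $z=z(x)$ denoting the midpoint of the bin, we obtain
$$Y(x)=\rho(x)(z-x)+o(h)=O(h)\tag{4.6}$$
uniformly in $x$. Thus (4.5) becomes
$$B=\tfrac12\int f(x)\rho(x)^2(z-x)^2\,dx+o(h^2).$$
Now $f(x)\rho(x)^2=f(z)\rho(z)^2+o(1)f(x)$ uniformly, while $(z-x)^2-h^2/12$ is $O(h^2)$ and integrates to zero over each bin. Replacing $(z-x)^2$ by $h^2/12$ therefore changes the integral by $o(h^2)$, and so $B=bh^2+o(h^2)$.

By (4.6), $\psi(|Y|)\le Ch^2$. Lemma 4.1(a), with $\xi_j=Y(X_j)$ and $v=Cnh^2+K$, gives
$$U=-nbh^2+o_p(nh^2+K).\tag{4.7}$$

*Step (ii): sums over bins.* Fix $a\in(0,\frac12)$ so small that $\theta\equiv1-2a$ satisfies $\theta\alpha_k>1$ for $k=1,2$. We claim that if $G$ is continuous on $(0,\infty)$ and $0\le G(\lambda)\le C\min(1,\lambda)^\theta$, then
$$\sum_iG(\lambda_i)=\sum_{k=1}^2K_k\int_0^\infty G(c_kx^{-\alpha_k})\,dx+o(K),\tag{4.8}$$
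both integrals being finite. Indeed, put $s\equiv(nh)^{1/\alpha_1}\to\infty$. Since $\lambda_i=nh\mu(y)$ for $y\in\mathscr B_i$,
$$\sum_{i\ge1}G(\lambda_i)=h^{-1}\int_0^\infty G\{nh\mu(y)\}\,dy=K_1\int_0^\infty G\{s^{\alpha_1}\mu(sx)\}\,dx .$$
By (4.6), $\mu/f\to1$ uniformly. Also $y^{\alpha_1}f(y)$ is bounded on $(0,\infty)$ and tends to $c_1$ as $y\to\infty$. Hence $s^{\alpha_1}\mu(sx)$ converges to $c_1x^{-\alpha_1}$ and is at most $Cx^{-\alpha_1}$. The last integrand is thus bounded by the integrable function $C\min(1,x^{-\theta\alpha_1})$, and dominated convergence applies. The bins with $i\le0$ give the term $k=2$ in the same way.

*Step (iii): the variance term $T$.* By (4.2), and (4.8) with $G(\lambda)=\min(1,\lambda)^\theta$, Lemma 4.1(b) applies to $w=a\phi$ with $v=CK$. Therefore $T=\sum g(\lambda_i)+o_p(K)$. The function
$$g(\lambda)=e^{-\lambda}\sum_{r\ge1}(r\log r)\lambda^r/r!-\lambda\log\lambda$$
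is continuous, so by (4.2) we may also take $G=g$ in (4.8). Consequently
$$T=D_1K_1+D_2K_2+o_p(K).$$
Substitute this and (4.7) into (4.4), and divide by $n$. □

*Proof of Theorem 2.2.* Take $w(r,\lambda)=I(r\ge1)$ and $G(\lambda)=1-e^{-\lambda}$. Then $E\{w(M_\lambda,\lambda)\}=G(\lambda)$ and $E\exp\{w(M_\lambda,\lambda)\}-1=(e-1)G(\lambda)$. Lemma 4.1(b) and (4.8) yield
$$J_1=\sum_{k=1}^2K_k\int_0^\infty\{1-\exp(-c_kx^{-\alpha_k})\}\,dx+o_p(K).$$
If $\eta$ is a standard exponential variable, the integrand equals $P\{(c_k/\eta)^{1/\alpha_k}>x\}$. So the integral is $E\{(c_k/\eta)^{1/\alpha_k}\}=c_k^{1/\alpha_k}\Gamma(1-\alpha_k^{-1})$. □

*Proof of Theorem 3.1.* Let $\mathscr H_n$ consist of the reciprocals of the integers in $[n^\delta,n^{1-\delta}]$.

*Step (i): sums over bins.* Assume (3.1). Suppose a fixed function $w$ satisfies
$$0\le w(r,\lambda)\le C\{1+\phi(r,\lambda)\}\min\{1+\phi(r,\lambda),\ \log(2+\lambda)\},\tag{4.9}$$
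and that $w(M_\lambda,\lambda)\to W$ in distribution as $\lambda\to\infty$. We claim that
$$\sum_{i=1}^mw(N_i,\lambda_i)=mE(W)+o_p(m).\tag{4.10}$$
By Lemma 4.2 and (4.9), the variables $w(M_\lambda,\lambda)$ are uniformly integrable. Their mean $G(\lambda)$ is therefore bounded, and tends to $E(W)$ as $\lambda\to\infty$. By (3.1), $nh\mu(x)\to\infty$ for each $x\in(0,1)$, so
$$m^{-1}\sum_iG(\lambda_i)=\int_0^1G\{nh\mu(x)\}\,dx\to E(W).$$
For $\lambda\le n$, the function $w/\{2C\log(2+n)\}$ is at most $\frac12(1+\phi)$. Since $3e^{1/2}-1<4$, Lemma 4.1(b) applies to it with $v=4m$. Thus $\sum w(N_i,\lambda_i)-\sum G(\lambda_i)=O_p(n^{-\delta/3}m\log n)$, proving (4.10).

*Step (ii): four choices of $w$.* The functions $I(r\ge1)$ and $I(r\ge2)\,r\log\{r/(r-1)\}$ are bounded, and each has $W=1$.

The functions $\phi(r,\lambda)$ and $I(r\ge1)\phi(\lambda,r)$ both equal $\{1+o(1)\}(r-\lambda)^2/(2\lambda)$ as $r/\lambda\to1$. By the central limit theorem, each has $W=\frac12Z^2$ with $Z$ standard normal. The first obviously satisfies (4.9). For the second, put $u=r/\lambda$, so that
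$$\phi(r,\lambda)=\lambda(u\log u-u+1),\qquad\phi(\lambda,r)=\lambda(u-1-\log u).$$
Both brackets vanish, with their first derivatives, at $u=1$, and their second derivatives are $u^{-1}$ and $u^{-2}$. Hence $\phi(\lambda,r)\le2\phi(r,\lambda)$ for $u\ge\frac12$. If $u<\frac12$ and $r\ge1$, then $\phi(\lambda,r)\le\lambda\log\lambda$ and $\log\lambda\le\lambda\le7\phi(r,\lambda)$. So (4.9) holds in both cases.

Applying (4.10) to these four functions, we obtain
$$J_1=m+o_p(m),\qquad J'\equiv\sum_{i:N_i\ge2}N_i\log\frac{N_i}{N_i-1}=m+o_p(m),$$
$$T=\tfrac12m+o_p(m),\qquad\sum_{i:N_i\ge1}\phi(\lambda_i,N_i)=\tfrac12m+o_p(m).$$
The last sum equals $nV$ when no bin is empty, which proves the first assertion of the theorem. Also $J=m+o_p(m)$, because $J_1\le J\le m$.

*Step (iii): the criteria.* Assume (3.2). Identities (4.4) and (4.5) remain valid, with integrals taken over $(0,1)$. If $x$ lies in a bin and $y$ in its middle third, then $y\ge x/3$ and $1-y\ge(1-x)/3$, so $f(y)\ge f(x)/C$. Thus $\mu\ge f/(3C)$, and $Y$ is bounded below by a constant.

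The ratio $\psi(|y|)/\psi(y)$ is continuous for $y\ne0$, tends to $1$ at the origin and equals $1$ for $y>0$. Hence $\psi(|Y|)\le C\psi(Y)$. By (4.5), Lemma 4.1(a) applies with $v=CnB+m$, and gives
$$U=-nB+o_p(nB+m).$$
Finally, (4.4) and the definitions of the criteria give
$$n(AIC+\log n+\ell_n)=J-T-U,\qquad n(CV+\log n+\ell_n)=J'-T-U,$$
the second when $\min_i N_i\ge2$. Both right-hand sides equal $nB+\frac12m+o_p(nB+m)$. Since $n\log\{n/(n-1)\}=O(1)=o(m)$, the theorem follows. □

## References

1. Agrawal, R.: Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800 (2022)
2. Bhatt, A., Pensia, A.: Sharp concentration inequalities for the centered relative entropy. arXiv:2109.09028 (2021)
3. Birgé, L., Rozenholc, Y.: How many bins should be put in a regular histogram. ESAIM Probab. Stat. **10**, 24–45 (2006)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities: a nonasymptotic theory of independence. Oxford: Oxford University Press 2013
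5. Canonne, C.L., Sun, Z., Suresh, A.T.: Concentration bounds for discrete distribution estimation in KL divergence. arXiv:2302.06869 (2023)
6. Gnedin, A., Hansen, B., Pitman, J.: Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surv. **4**, 146–171 (2007)
7. Hall, P.: Akaike's information criterion and Kullback-Leibler loss for histogram density estimation. Probab. Theory Relat. Fields **85**, 449–467 (1990)
8. Karlin, S.: Central limit theorems for certain infinite urn schemes. J. Math. Mech. **17**, 373–401 (1967)
9. Mitzenmacher, M., Upfal, E.: Probability and computing. Cambridge: Cambridge University Press 2005
10. Morris, C.: Central limit theorems for multinomial sums. Ann. Stat. **3**, 165–188 (1975)
11. Taylor, C.C.: Akaike's information criterion and the histogram. Biometrika **74**, 636–639 (1987)
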